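# A Short Proof of Theodosopoulos's Theorem on the Optimal Level of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theodosopoulos gave a condition on an energy landscape under which steepest descent with an optimally tuned, nonzero restart probability converges at least as fast as descent that restarts only at local minima. We reprove this theorem by a substitution that makes the equation for the convergence rate linear. The proof uses no derivatives and no earlier results.

## 1. Introduction

This note concerns the main result of [The04], Theorem 3.3, which compares two ways of restarting steepest descent. That paper builds on the dissertation [The95]. There each algorithm is assigned a critical exponent, defined implicitly as a root of an equation, and large deviations estimates show that this exponent gives the convergence rate to within a factor of about 8.

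The proof in [The04], the only one we know of, follows the root as the restart probability varies. It takes the existence of the root and a monotonicity lemma from [The95]. It then combines implicit differentiation, a perturbation argument and three boundary cases.

Our point is that the root need not be followed, because the whole curve of roots has an explicit rational parametrization. The best rate is then the maximum of one continuous function on $[0,1]$, and the hypothesis of the theorem concerns the value of that function at $0$. This value corresponds to pure random search. The comparison with it already appears near the end of the original proof [The04, (3.16)], and we keep that idea. The parametrization replaces everything else.

Section 2 describes the algorithms and checks directly that the critical exponents are their exact convergence rates. Section 3 proves the theorem, using only the definitions from Section 2. Section 4 locates the optimum and shows that the conclusion is sharp. Section 5 discusses related work, and the Appendix collects the notation.

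## 2. The Algorithms and Their Convergence Rates

Let $f$ be an energy function on a finite or countable set $\mathcal X$, with steepest descent map $D$ and restart distribution $\mu$. The target is $\mathcal L=\{f\le\epsilon\}$. Descent leads from the well $\mathcal W$ to $\mathcal L$, and from its complement $\Gamma$ to a local minimum outside $\mathcal L$. In either case it takes $d(x)$ steps from $x$. The masses of $\{d=j\}$ in $\mathcal W$ and in $\Gamma$ are $q(j)$ and $p_2(j)$. Put

$$g(u)=\sum_{j=0}^b q(j)u^j,\qquad H(z)=\sum_{j=0}^a p_2(j)z^{j+1}.$$

We assume $\mu(\Gamma)>0$, which the hypothesis of the main theorem forces. Hence $0\le g\le\mu(\mathcal W)<1$ on $[0,1]$.

The algorithms are Markov chains $(X_k)$ of two kinds.

- The algorithm $\mathcal G_1$ moves from $x$ to $Dx$, except at local minima, where it draws a fresh point from $\mu$.
- The class $\mathcal A_2$ has one algorithm for each $p\in[0,1)$. From every $x$ it moves to $Dx$ with probability $p$, and otherwise draws a fresh point from $\mu$. Its *level of randomization* is $1-p$.

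Let $\tau$ be the hitting time of $\mathcal L$. The *convergence rate* from $x$ is

$$-\lim_{N\to\infty}\frac1N\log \mathrm P_x(\tau>N).$$

The *critical exponents* are defined by equations (3.4) and (3.5) of [The04], which we write in the variable $z=e^\xi$. First, $\xi_{\rm crit}(\mathcal G_1)=\log z_1$, where

$$H(z_1)=1,\qquad z_1\ge1. \tag{2.1}$$

This root exists and is unique, since $H(1)\le1$ and $H$ increases strictly to infinity. Second, the member of $\mathcal A_2$ with parameter $p$ has $\xi_{\rm crit}(p)=\log z$, where

$$1-z+(1-p)\,z\,g(pz)=0,\qquad z\ge1,\quad pz<1. \tag{2.2}$$

Lemma 3.1 will show that this root also exists and is unique. (The value $1$ occurs in either equation only if $\mu(\mathcal W)=0$.)

The next result takes the place of the large deviations bounds of [The95] for these algorithms.

**Proposition 2.1.**

1. *If $p\in[0,1)$ and $z$ satisfy (2.2), the member of $\mathcal A_2$ with parameter $p$ has convergence rate $\log z$ from every $x\notin\mathcal L$.*
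2. *The algorithm $\mathcal G_1$ has convergence rate $\log z_1$ from every $x\in\Gamma$.*

From the remaining starting points $\tau$ is deterministic, and there is no rate to compute.

*Proof.* Let $P$ be the transition operator and $\sigma$ the hitting time of a set $S$. If $h\ge0$ vanishes on $S$ and $Ph=h/z$ off $S$, the Markov property and induction give

$$\mathbf E_x[h(X_N);\ \sigma>N]=z^{-N}h(x).$$

If $h(X_k)$ also stays between two positive constants for $k<\sigma$, then $\mathrm P_x(\sigma>N)$ is within constant factors of $z^{-N}$ for $x\notin S$. We exhibit such an $h$ in each case.

(1) Take $S=\mathcal L$, $u=pz$ and $h(y)=1-\mathbf 1_{\mathcal W}(y)u^{d(y)}$, with $0^0=1$. For $y\notin\mathcal L$ we have $1-u\le h(y)\le1$ and

$$Ph(y)=p\,h(Dy)+(1-p)(1-g(u))=1-(1-p)g(u)-\mathbf 1_{\mathcal W}(y)\frac{u^{d(y)}}z.$$

This equals $h(y)/z$, because (2.2) says that $1-(1-p)g(u)=1/z$.

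(2) Take $S=\mathcal W$ and $h(y)=\mathbf 1_\Gamma(y)z_1^{d(y)+1}$. A descent step in $\Gamma$ divides $h$ by $z_1$. At a local minimum $y\in\Gamma$ we have $Ph(y)=H(z_1)=1=h(y)/z_1$. Before time $\sigma$, almost surely $d(X_k)\le\max\{a,d(x)\}$, which gives the bounds on $h$. Finally $\sigma\le\tau\le\sigma+b$ almost surely, so the tails of $\tau$ and $\sigma$ decay at the same rate. ∎

## 3. Explicit Dependence of $\xi_{\rm crit}$ on $p$

Define

$$R(u)=u+\frac{1-u}{1-g(u)},\qquad 0\le u\le1.$$

This function is continuous and at least $1$, with $R(0)=1/(1-q(0))$ and $R(1)=1$.

**Lemma 3.1.** *The solutions of (2.2) with $p\in[0,1)$ are exactly the pairs*

$$p=\frac u{R(u)},\qquad z=R(u),\qquad 0\le u<1,$$

*and each $p\in[0,1)$ occurs once.*

*Proof.* With $u=pz$, equation (2.2) reads $(z-u)(1-g(u))=1-u$, that is, $z=R(u)$. This gives the stated pairs. For such a pair,

$$\frac p{1-p}=\frac u{z-u}=\frac{u(1-g(u))}{1-u}=\sum_{n\ge0}\bigl(1-q(0)-\dots-q(n)\bigr)u^{n+1}.$$

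The coefficients lie between $\mu(\Gamma)>0$ and $1$. So the series increases continuously and strictly from $0$ to $\infty$ on $[0,1)$, and $p$ takes each value in $[0,1)$ once. ∎

We can now prove Theorem 3.3 of [The04], including the existence of the optimum.

**Theorem 3.2.** *Suppose that*

$$\sum_{j=0}^a\frac{p_2(j)}{(1-q(0))^{j+1}}\ge1. \tag{3.1}$$

*Then the best convergence rate in $\mathcal A_2\cup\{\mathcal G_1\}$ is attained at a nonzero level of randomization: there is $p^*\in[0,1)$ with*

$$\xi_{\rm crit}(p^*)=\sup_{\mathcal G\in\mathcal A_2}\xi_{\rm crit}(\mathcal G)\ \ge\ \xi_{\rm crit}(\mathcal G_1). \tag{3.2}$$

*If (3.1) is strict, so is the inequality in (3.2).*

*Proof.* Since $R$ is continuous and $R(1)\le R(0)$, it attains its maximum over $[0,1]$ at some $u^*<1$. By Lemma 3.1, the parameter $p^*=u^*/R(u^*)<1$ is optimal in $\mathcal A_2$, with exponent $\log R(u^*)$.

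Condition (3.1) says that $H(R(0))\ge1=H(z_1)$. As $H$ is strictly increasing,

$$z_1\le R(0)\le R(u^*),$$

and the first inequality is strict if (3.1) is. Take logarithms. ∎

The first paragraph of the proof did not use (3.1), so we also obtain the exact criterion.

**Corollary 3.3.** *Whenever $\mu(\Gamma)>0$, the best rate in $\mathcal A_2$ is attained and equals $\log\max R$. It is at least $\xi_{\rm crit}(\mathcal G_1)$ if and only if $H(\max R)\ge1$.*

## 4. Location of $p^*$ for a Given Energy Landscape

This section is not needed for Theorem 3.2. Differentiation gives

$$R'(u)=\frac{(1-u)g'(u)-g(u)(1-g(u))}{(1-g(u))^2}.$$

If $q(1)>q(0)(1-q(0))$, then $R'(0)>0$, so every optimal parameter in $\mathcal A_2$ lies in $(0,1)$. This recovers the criterion of [The04, Lemma 3.1]. The pair of equations given there for the optimum reduces to the single equation $(1-u)g'(u)=g(u)(1-g(u))$.

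Condition (3.1) alone implies neither $p^*>0$ nor strict inequality in (3.2). To see this, take a path with successive energies $0,\ a+2,\ a+1,\dots,1$. Let $\epsilon=0$, and let $\mu$ be uniform on all points except the highest. Then $b=0$ and $q(0)=p_2(0)=\dots=p_2(a)=1/(a+2)$. Each of the $a+1$ terms in (3.1) is at least $1/(a+1)$, so (3.1) holds, with equality only when $a=0$. Here

$$R(u)=\frac{a+2-u}{a+1}$$

is strictly decreasing, so $p^*=0$ for every $a$. When $a=0$, both sides of (3.2) equal $\log 2$.

Thus "nonzero level of randomization" must mean $p^*<1$, as in Theorem 3.2. Two assertions in [The04] go beyond the statement of its main theorem: the strict inequality displayed at the end of its proof, and the claim in its Corollary 3.4 that the best $p$ is positive. The example shows that each needs an additional hypothesis, such as $q(1)>q(0)(1-q(0))$.

## 5. Conclusions

In the variable $u=pe^\xi$, the rates of all algorithms in $\mathcal A_2$ are the values of the single function $\log R$. Theodosopoulos's theorem then amounts to $z_1\le R(0)\le\max R$.

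The ingredients have precedents outside [The04]. Reading a tail rate from a positive eigenfunction is a standard Perron–Frobenius argument. That viewpoint was applied to global optimization by Shonkwiler and Van Vleck [SV94], and to restarts at local minima, with an equation of the type (2.1), by Hu, Shonkwiler and Spruill [HSS94]. These two attributions are from memory.

The product $pz$ also appears in the generating function for first passage under geometric restart; see Bonomo and Pal [BP21], Flynn and Pilyugin [FP21, §V.A] and, in continuous time, Reuveni [Reu16]. Indeed, $1/(R(u)-1)$ is the expression in [FP21, (4)] for the mean hitting time at restart probability $1-u$. Here we use that product as the independent variable, in order to solve for the tail exponent. No result from these works is used in the proofs.

## 6. Appendix

The notation is that of [The04], specialized to $\mathcal G_1$ and $\mathcal A_2$.

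**Definition 6.1.** Normalize $\min f=0$ and fix $\epsilon\ge0$.

- $Dx$ is a minimizer of $f$ over the neighborhood of $x$, with ties broken deterministically. The fixed points of $D$ are the *local minima*. As is implicit in [The04], descent never increases $f$ and reaches a local minimum in finitely many steps.
- $\mathcal L=\{x:f(x)\le\epsilon\}$ and $\tau=\inf\{k\ge0:X_k\in\mathcal L\}$.
- $\mathcal W=\{x:D^kx\in\mathcal L\text{ for some }k\ge0\}$ and $\Gamma=\mathcal X\setminus\mathcal W$.
- $d(x)$ is the least $k\ge0$ such that $D^kx$ lies in $\mathcal L$ or is a local minimum.
- $q(j)=\mu(\mathcal W\cap\{d=j\})$ and $p_2(j)=\mu(\Gamma\cap\{d=j\})$. This is the $p_2$ that [The04] associates with $\mathcal G_1$.
- $a$ and $b$ are the largest indices with $p_2(a)>0$ and $q(b)>0$, with $b=0$ if $q\equiv0$. As in [The04] they are finite, which is automatic when $\mathcal X$ is finite.

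It follows that $D$ maps each of $\mathcal W$ and $\Gamma$ into itself, and that $d(Dx)=d(x)-1$ whenever $d(x)\ge1$. Within $\mathcal W$, the function $d$ vanishes exactly on $\mathcal L$. Within $\Gamma$, it vanishes exactly at the local minima.
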